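# A Pair-Counting Proof of Convergence for Learning Beam-Search Heuristics

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider the convergence of LaSO\*, the procedure of Xu, Fern and Yoon for learning linear heuristics that control beam search. Their theorem bounds the number of search errors made from zero initial weights, provided that some weight vector has a beam margin and the beam is wide enough. Existing arguments average each beam into one update vector and then follow a recurrence along the sequence of weights. In this paper, we obtain the same bound under the same assumptions without either step. We add up inner products over all pairs of nodes that ever displaced a target, and observe that only pairs from the same error need to be counted. We also show that, at beam width one and within a restricted class of algebraic proofs, this sum over pairs cannot be avoided.

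## 1 Introduction

Many systems learn a search heuristic by running the search on solved examples and correcting the heuristic whenever the known solution is lost [Daumé III and Marcu, 2005]. Xu, Fern and Yoon [2007] brought this idea to planning with their procedure LaSO\*. Because a planning problem usually has many good solutions, they introduced a *beam margin*, which allows a few nodes to outrank the target. Their main theorem says that such a margin bounds the number of mistakes once the beam is wide enough.

Their proof follows Collins [2002] in adapting the Perceptron argument of Block [1962] and Novikoff [1962]. Later work studied other margins for beam search [Xu and Fern, 2007; Xu *et al.*, 2009] and identified what the argument needs from an inexact search [Huang *et al.*, 2012]. For the Perceptron itself there are leaner arguments [Ridgway, 1962; Mohri and Rostamizadeh, 2013], and transferring them gives the simplest proofs of the theorem that we know. Each still reduces a beam to its average, derives an inequality between consecutive weight vectors, and accumulates that inequality over time.

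In this paper, we count pairs instead. With beam width $b$, a run with $M$ mistakes produces $Mb$ feature differences. The margin forces the sum of their pairwise inner products to be at least quadratic in $M$. Yet pairs from different mistakes contribute at most zero in total, and only $Mb^2$ pairs remain. Comparing the two estimates gives the theorem with its exact constant.

Our contribution is this proof, which needs no lemma, recurrence or tuned potential function. The saving is modest, since the earlier proofs are also short. We do not claim a new reason for convergence: our sum is a multiple of the squared norm that Block and Novikoff bound. Estimating a sum over all pairs in two ways is an old device, familiar from the bound of Plotkin [1960] for codes. Reading the weights as a sum of past mistakes is the basis of the kernel Perceptron [Aizerman *et al.*, 1964].

We begin with the problem setup, the known Perceptron arguments, and the learning procedure. We then give the proof, compare it with the alternatives, and conclude.

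## 2 Learning Planning Heuristics

**Training Data.** The learner receives finitely many pairs $(x_i,y_i)$, where $x_i$ is a planning problem and $y_i=(s_0,\ldots,s_T)$ lists the states visited by a plan that solves it. A search node consists of a problem and a path from its initial state. The successors of a node extend its path by one action. The *target* at depth $j$ is the node $n^*_{ij}=(x_i,(s_0,\ldots,s_j))$.

**Heuristic Representation.** Each node $n$ has a feature vector $F(n)\in\mathbb{R}^m$. Weights $w$ give it the score $w\cdot F(n)$, and lower scores are preferred. All norms are Euclidean.

## 3 Mistake Bounds for Classification

We recall the known arguments for comparison only. A Perceptron starts at $w_0=0$ and, on its $k$'th mistake, sets $w_k=w_{k-1}+\alpha v_k$, where $\alpha>0$ and $w_{k-1}\cdot v_k\le 0$. Suppose that $\|v_k\|\le R$ and $u\cdot v_k\ge\gamma>0$ for a fixed unit vector $u$. Then there are at most $(R/\gamma)^2$ mistakes.

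The Block–Novikoff argument derives the recurrences

$$\|w_k\|^2\le\|w_{k-1}\|^2+\alpha^2R^2,\qquad u\cdot w_k\ge u\cdot w_{k-1}+\alpha\gamma,$$

solves both by induction, and joins them by the Cauchy–Schwarz inequality. Mohri and Rostamizadeh [2013] turn the first into a telescoping lemma and replace the second by a direct sum.

Ridgway [1962] uses a single potential, an idea recently extended by Bauschke and Tran [2026]. One chooses the point $z=(\alpha R^2/\gamma)u$, expands a square to obtain

$$\|w_k-z\|^2\le\|w_{k-1}-z\|^2-\alpha^2R^2,$$

and compares the accumulated decrease with the initial value $\|z\|^2$.

## 4 Learning from Beam-Search Errors

**Beam Search.** A step of breadth-first beam search with width $b$ takes as candidates the successors of all nodes on the beam. It keeps $b$ candidates of lowest score, or all of them if there are fewer than $b$. Ties may be broken in any way.

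**Discriminative Learning.** Figure 1 shows the procedure of Xu *et al.* [2007], with a fixed learning rate $\alpha>0$. A *mistake* is a step after which the target is missing from the beam. The learner then adjusts its weights and resets the beam to the target.

> $w\leftarrow 0$
>
> **repeat** until a full pass leaves $w$ unchanged
>
> &emsp;**for** each example $(x_i,y_i)$, with $y_i=(s_0,\ldots,s_T)$
>
> &emsp;&emsp;$B\leftarrow\{n^*_{i0}\}$
>
> &emsp;&emsp;**for** $j=1,\ldots,T$
>
> &emsp;&emsp;&emsp;advance $B$ by one beam-search step using $w$
>
> &emsp;&emsp;&emsp;**if** $n^*_{ij}\notin B$ **then**
>
> &emsp;&emsp;&emsp;&emsp;$w\leftarrow w+\frac{\alpha}{|B|}\sum_{n\in B}\big(F(n)-F(n^*_{ij})\big)$
>
> &emsp;&emsp;&emsp;&emsp;$B\leftarrow\{n^*_{ij}\}$

Figure 1: LaSO\* with its outer training loop.

## 5 Convergence of LaSO\*

Let $D_{ij}$ be the set of nodes reachable from $n^*_{i0}$ in $j$ steps. Let $R$ satisfy $\|F(n)-F(n^*_{ij})\|\le R$ for all $i,j$ and all $n\in D_{ij}$. Below, $b'\ge0$ is an integer and $\delta_1,\delta_2\ge0$.

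**Definition 1 (Beam Margin).** *A vector $u$ has beam margin $(b',\delta_1,\delta_2)$ if, for each $i,j$, the numbers*

$$u\cdot\big(F(n)-F(n^*_{ij})\big),\qquad n\in D_{ij}\setminus\{n^*_{ij}\},$$

*are all at least $-\delta_2$, and at most $b'$ of them are less than $\delta_1$.*

The original definition does not explicitly exclude $n=n^*_{ij}$. Excluding it only weakens the hypothesis, so the theorem below covers both readings.

**Theorem 1** [Xu *et al.*, 2007]**.** *Suppose a unit vector $u$ has beam margin $(b',\delta_1,\delta_2)$ with $\delta_1>0$. Let $b>(1+\delta_2/\delta_1)\,b'$, or equivalently*

$$\Delta:=\delta_1(b-b')-\delta_2b'>0.$$

*Then LaSO\* with beam width $b$, started from $w=0$, makes at most $(bR/\Delta)^2$ mistakes.*

*Proof.* The target $n^*$ is always a candidate, because the reset ensures that its parent is on the beam. So at a mistake the beam holds $b$ other nodes $n$, each with $w\cdot(F(n)-F(n^*))\le0$. Write these $b$ differences $F(n)-F(n^*)$ as one row of a table. Take the rows of the first $M\ge1$ mistakes, and let $p$ and $q$ range over their $Mb$ entries. The theorem follows on dividing

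$$(M\Delta)^2\;\le\;\Big\|\sum_p p\Big\|^2\;=\;\sum_{p,q}p\cdot q\;\le\;Mb^2R^2\tag{1}$$

by $M\Delta^2$.

For the left inequality, each row has $b-b'$ entries with $u\cdot p\ge\delta_1$, and its other $b'$ entries have $u\cdot p\ge-\delta_2$. Hence $\sum_p p$ has component at least $M\Delta$ along the unit vector $u$.

For the right inequality, the $Mb^2$ pairs that share a row contribute at most $R^2$ each. Group the other pairs by their later entry $p$. By the update rule, the entries of all earlier rows sum to $(b/\alpha)w$, where $w$ is the weight vector that made $p$'s mistake. Counting both orders, the group of $p$ therefore contributes $2(b/\alpha)\,w\cdot p\le0$. ∎

Convergence is immediate. Each mistake raises $u\cdot w$ by at least $\alpha\Delta/b$, so a pass leaves $w$ unchanged exactly when it contains no mistake. Training thus ends within $(bR/\Delta)^2+1$ passes. The last pass has no resets, so ordinary beam search with the final weights and the same tie-breaking solves every training problem.

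The count also explains the form of the bound. The numerator $b^2R^2$ is the most that the pairs inside one beam can contribute, and $\Delta$ is the total margin that one beam is guaranteed to supply.

## 6 Comparison of Proofs

**Pair Counting Versus Recurrences.** Every proof discussed here uses two facts about a mistake: the beam holds $b$ nodes that score no worse than the target, and their margins sum to at least $\Delta$. The arguments of Section 3 then take $v_k$ to be the mean of row $k$, bound its norm by the triangle inequality, and proceed with $\gamma=\Delta/b$. Figure 2 lists what each proof needs beyond the two shared facts.

| | Xu *et al.* | Mohri–Rostamizadeh | Ridgway | Section 5 |
|---|---|---|---|---|
| Norm bound for the beam average | yes | yes | yes | no |
| Recurrences derived and accumulated | 2 | 1 | 1 | 0 |
| Tuned auxiliary point | no | no | yes | no |
| Cauchy–Schwarz | yes | yes | via the triangle inequality | yes |

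Figure 2: Steps needed to prove Theorem 1 by each route.

The right half of (1) is what the norm recurrence becomes when it is unrolled and every beam average is opened up. In that form, one count of pairs replaces the bound on the average, the one-step estimate and the induction.

**What Cannot Be Removed.** One might hope to dispense with the sum over pairs as well. We show that this is impossible in a restricted setting. Theorem 1 does not depend on this observation.

Take $b=1$, $b'=0$ and $R=1$, and call the table entries $v_1,\ldots,v_M$. The available facts are that the quantities

$$u\cdot v_k-\delta_1,\qquad 1-\|v_k\|^2,\qquad -\sum_{l<k}v_l\cdot v_k\quad(k\ge2),\qquad 1-\|u\|^2\tag{2}$$

are non-negative. The conclusion of the theorem is that $G=2M(1-\sqrt M\,\delta_1)$ is non-negative.

**Definition 2 (Certificate).** *A certificate writes $G$ as a non-negative combination of the quantities (2), plus a sum of squared norms of linear combinations of $u,v_1,\ldots,v_M$. All coefficients depend only on $M$, and the identity must hold for all real $\delta_1$ and all vectors in $\mathbb{R}^{M+1}$.*

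This view of a convergence proof, and the use of a tight instance to constrain it, are borrowed from performance estimation in optimization [Drori and Teboulle, 2014].

**Proposition 1.** *For each $M\ge1$ a certificate exists. In every certificate, the four types of quantity in (2) have coefficients $2\sqrt M$, $1$, $2$ and $M$ respectively, and the squared norms add up to $\|\sum_k v_k-\sqrt M\,u\|^2$.*

*Proof.* Expanding the stated square shows that these choices give a certificate.

Now take any certificate, and substitute orthonormal $v_1,\ldots,v_M$, together with $u=\sum_kv_k/\sqrt M$ and $\delta_1=1/\sqrt M$. Then $G$ and all of (2) vanish, so each squared norm vanishes. Under this substitution, $au+\sum_ka_kv_k=0$ forces $a_k=-a/\sqrt M$ for all $k$. Hence the squared norms add up to $c\,\|\sum_kv_k-\sqrt M\,u\|^2$ for some $c\ge0$.

Matching the coefficients of $u\cdot v_k$, $\|v_k\|^2$, $v_l\cdot v_k$ and $\|u\|^2$ shows that the quantities (2) have coefficients $2c\sqrt M$, $c$, $2c$ and $cM$. Matching the coefficient of $\delta_1$ gives $c=1$. ∎

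Thus every certificate contains the full sum $\sum_{k,l}v_k\cdot v_l$, split into the two kinds of pair used in (1). The proposition says nothing about proofs outside this class.

## 7 Summary and Future Work

We proved the beam-margin mistake bound for LaSO\*, with its original hypotheses and constant, by estimating one sum over pairs in two ways. The proof rests on the same geometry as the classical Perceptron analysis but omits its beam averaging and its recurrences.

Our count charges $R^2$ to every pair within a beam, although two entries with different components along $u$ cannot attain that value. It would be of interest to charge such pairs more carefully and determine the best possible bound when $b'>0$.
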